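# A honeycomb theorem for k-parameters clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fejes Tóth proved that regular hexagons are the best cells for planar k-means when the number of cells is prescribed. We prove that they remain best when only the *entropy* of the cell sizes is paid for. This is the planar, squared error case of Gersho's conjecture for entropy-constrained quantization, and it determines Zador's constant. A finite version decides the drop points of homoscedastic k-parameters clustering for the uniform distribution on every planar convex body. If the body is at least as round as the regular hexagon, it is never split. Otherwise it has infinitely many drop points and the optimal clusters approach regular hexagons. For general planar densities we obtain the exact value of the criterion at vanishing scale.

**Keywords:** Cluster analysis, Determinant criterion, Drop points, Entropy-constrained quantization, Gersho's conjecture, Moment theorem

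## 1 Introduction

The behavior of k-means on planar, uniform data is described by the moment theorem of Fejes Tóth [6]. If $X$ is uniform on a convex polygon $K$ with at most six sides and area $|K|$, and if $Q$ takes at most $g$ values, then

$$\mathrm E\|X-Q(X)\|^2\ge \frac{2G|K|}{g},\qquad G=\frac5{36\sqrt3}.\tag{1}$$

The honeycomb attains this bound asymptotically. Böröczky and Csikós [1] extended it to all convex domains for $g\ge2$, and Gruber [12] showed that nearly optimal configurations are nearly hexagonal. Thus k-means cuts a homogeneous population into as many pieces as it is allowed to.

Criteria derived from the classification model need not do so, because they contain the entropy $\mathrm H(\mathbf P)$ of the partition $\mathbf P$. The homoscedastic determinant criterion of Symons [17] has the population version

$$\mathrm H(\mathbf P)+\tfrac12\log\det V(\mathbf P),\tag{2}$$

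where $V(\mathbf P)$ is the pooled covariance matrix. Gallegos and Ritter [7] proved strong consistency for this criterion and its heteroscedastic, elliptical relatives. They call $g$ a *drop point* if admitting $g$ clusters instead of $g-1$ lowers the optimum, and they estimate the number of clusters by the largest drop point below a given bound. They show that a normal population is never split and note that the number of drop points may be finite or infinite. Their example of data that a quantizer divides, but a cluster analyst should not, is the uniform distribution on a square. This leads to the question which homogeneous, convex populations the criterion leaves in one piece, and what it does to the others. Related criteria are studied in [15, 18]. Rajkowski [16] treats the interval and, numerically, the disc for a fixed covariance matrix.

The question contains an old problem of information theory. At fixed scale, the criterion is the Lagrangian of entropy-constrained quantization, see [5, 13]. Zador [19] and Gray, Linder, and Li [10] showed that its optimum at high resolution is governed by a constant that depends only on the dimension. Gersho [8] conjectured that the optimal cells are asymptotically congruent. In the plane, this would allow $g$ in (1) to be replaced with the smaller number $e^{\mathrm H}$. To our knowledge, the entropy-constrained constant has been known only on the line, see [9, 11]. The closest planar results concern the Rényi entropy of order $\alpha<1$, a problem raised by Bouchitté, Jimenez, and Mahadevan [2]. Bourne, Peletier, and Theil [4] settled $\alpha=1/2$, and Bourne and Cristoferi [3] reached $\alpha\le0.583$. The assertion becomes stronger as $\alpha$ grows, and criterion (2) needs the endpoint $\alpha=1$.

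The classical proof combines Euler's formula with the convexity of a cell's cost as a function of its area and its number of sides. Entropy destroys this convexity. A very small triangle costs almost nothing, yet it adds a side to each of three neighbors. The papers [3, 4] therefore bound the size of the cells from below.

The present paper needs no such bound. We estimate the moment of a convex body by its angles, Lemma 1, and replace Euler's formula with payments between cells at their common corners, Lemma 3. No payments are made at corners of very small cells. The neighbors of such cells can afford this, since the Bayes rule forces them to have a poor size or shape. The outcome is Theorem 1, which decides the question above for all planar convex bodies. Theorem 2 gives Zador's constant and Theorem 3 treats general densities. The square has infinitely many drop points, and by Proposition 1 this persists in the heteroscedastic model. Consequences for model selection are drawn in Section 3.

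## 2 Behavior for many clusters

We use the normal case of the framework in [7]. For $a=(\pi_a,m_a,V_a)\in\,]0,1]\times\mathbb R^d\times\mathrm{PD}(d)$, put $t_a=-\log(\pi_aN_{m_a,V_a})$, where $N_{m,V}$ is the normal density. Let $0<c\le1$. The space $\Theta_{\le g,c}$ consists of the nonempty sets $A$ of at most $g$ such triples that satisfy $\sum_a\pi_a\le1$ and the HDBT constraints $V_a\succeq cV_b$ for all $a,b\in A$. The population criterion of a distribution $\mu$ and its optimum are

$$\Phi(A)=\int\min_{a\in A}t_a\,\mathrm d\mu,\qquad h_g=\inf_{A\in\Theta_{\le g,c}}\Phi(A).$$

The drop points are $g=1$ and all $g$ with $h_g<h_{g-1}$. The sampling criterion $\Phi_n$ is defined in the same way with the empirical measure of $n$ independent observations. If $\mu$ has a density and bounded support, then $h_g$ is attained, and $\min_{\Theta_{\le g,c}}\Phi_n\to h_g$ almost surely, see [7, Theorem 1(b) and Lemma 7(d)].

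Unless stated otherwise, $d=2$ and $c=1$. For a finite partition $\mathbf P$ with cells of positive mass and cell means $m_C$, write

$$\mathrm H(\mathbf P)=-\sum_{C\in\mathbf P}\mu(C)\log\mu(C),\qquad V(\mathbf P)=\sum_{C\in\mathbf P}\int_C(x-m_C)(x-m_C)^{\mathrm T}\mu(\mathrm dx),$$

$$\Psi(\mathbf P)=\mathrm H(\mathbf P)+\tfrac12\log\det V(\mathbf P)+\log(2\pi e).$$

Let $A_{\mathbf P}$ be the set of the triples $(\mu(C),m_C,V(\mathbf P))$.

Up to and including Theorem 1, $\mu$ is uniform on a convex body $K$, that is, a compact, convex set of positive area. The *excess* of $\mathbf P$ over the honeycomb is the affine invariant

$$\xi(\mathbf P)=\mathrm H(\mathbf P)+\tfrac12\log\det V(\mathbf P)-\log(G|K|).$$

Thus $\Psi(\mathbf P)=\log|K|+\kappa+\xi(\mathbf P)$, where

$$\kappa=\log(2\pi eG)=0.3144\ldots.$$

We write $\xi_K$ for the excess of the trivial partition $\{K\}$.

**Definition 1** A partition $\mathbf P$ of $K$ into closed, non-overlapping cells of positive area is *steady* if the cell belonging to each $a\in A_{\mathbf P}$ is $\{x\in K\mid t_a(x)\le t_b(x)\text{ for all }b\in A_{\mathbf P}\}$.

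Steady partitions are the fixed points of the k-parameters algorithm. Their cells are convex, since the differences $t_a-t_b$ are affine.

Every minimizer $A$ of $\Phi$ on $\Theta_{\le g,1}$ comes from a steady partition. Indeed, let $\mathbf P$ be its Bayes partition. Optimizing the parameters for fixed cells gives $\Phi(A)\ge\Psi(\mathbf P)$, with equality only if $A=A_{\mathbf P}$. Reassigning the points gives $\Psi(\mathbf P)\ge\Phi(A_{\mathbf P})$, and this holds for every partition. Hence $A=A_{\mathbf P}$. Moreover, $h_g$ is the minimum of $\Psi$ over all partitions into at most $g$ cells.

For a convex body $C$ with centroid $m_C$, let

$$M(C)=\int_C\|x-m_C\|^2\,\mathrm dx,\qquad \sigma(C)=|C|^2/M(C).$$

The exterior angle $\alpha(C,x)\in[0,\pi[$ at $x\in\partial C$ is $\pi$ minus the angle of the tangent cone. These angles add up to at most $2\pi$. We need the function

$$\omega(\alpha)=\alpha-\frac{3\sin\alpha}{2+\cos\alpha},\qquad \omega'(\alpha)=\Big(\frac{1-\cos\alpha}{2+\cos\alpha}\Big)^2.$$

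It vanishes at $0$ and is increasing and strictly convex on $[0,\pi]$. Put $\sigma_n=2\pi-n\,\omega(2\pi/n)$. This is the value of $\sigma$ for the regular $n$-gon, and

$$\sigma_3=3\sqrt3,\quad\sigma_4=6,\quad\sigma_5<6.18,\quad\sigma_6=\frac1{2G}=6.23538\ldots,\quad\sigma_7<6.259.$$

Part (b) of the first lemma is classical, see [6]. Part (a) is the refinement needed at a curved boundary.

**Lemma 1** *Let $C$ be a convex body.*

*(a) For every finite set $B\subseteq\partial C$,*
$$2\pi-\sigma(C)\ge\sum_{x\in B}\omega(\alpha(C,x)).$$

*(b) If $C$ is a polygon with at most $n$ sides, then $\sigma(C)\le\sigma_n$, with equality only for the regular $n$-gon.*

**Proof.** (a) Approximate $C$ by circumscribed polygons that use the extreme supporting lines at the points of $B$. They have the same angles as $C$ at these points. So we may assume that $C$ is a polygon with vertex set $B$, and also that $m_C=0$.

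Let $r(\theta)$ be the radial function of $C$ and put $R^2=2M(C)/|C|$. Since $\int_0^{2\pi} r^2=2|C|$ and $\int_0^{2\pi} r^4=4M(C)$,

$$\int_0^{2\pi}\big(r^2/R^2-1\big)^2\,\mathrm d\theta=2\pi-\sigma(C).\tag{3}$$

If the ray of direction $\theta$ meets the edge with outer normal direction $\nu$, put $\psi(\theta)=\nu-\theta\in\,]-\pi/2,\pi/2[$. We take $\psi$ left-continuous and periodic. Along edges, $\psi'=-1$ and $(\log r)'=-\tan\psi$. At the direction $\theta_v$ of a vertex $v$, the function $\psi$ jumps upward by the exterior angle $\alpha_v$. Let $a_v$ and $b_v$ be the lengths of the parts of this jump above and below zero, so that $a_v+b_v=\alpha_v$.

Fix $v$ with $a_v>0$ and put $s=\max(\psi(\theta_v),0)$. For $0<u<a_v$, let $\theta(u)$ be the first direction after $\theta_v$ at which $\psi\le s+u$. It exists by periodicity, and $\psi(\theta(u))=s+u$. The map $u\mapsto\theta(u)$ is strictly decreasing and piecewise affine with slope $-1$. So it carries Lebesgue measure to Lebesgue measure on its image $T_v\subseteq\{\psi>0\}$. The sets $T_v$ are disjoint modulo $2\pi$, because $\theta_v$ can be recovered from $\theta\in T_v$ as the last earlier direction at which $\psi\le\psi(\theta)$.

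For $u'<u$, the function $\psi$ is positive between $\theta(u)$ and $\theta(u')$. Therefore

$$\log\frac{r(\theta(u))}{r(\theta(u'))}=\int_{\theta(u)}^{\theta(u')}\tan\psi\,\mathrm d\theta\ge\int_{u'}^u\tan(s+t)\,\mathrm dt\ge\log\frac{\cos u'}{\cos u}.$$

With $\rho(u)=r(\theta(u))^2/R^2$, this says that $\rho(u)\cos^2u$ is nondecreasing. In particular, $\rho$ increases. Choose $u_0\in[0,a_v]$ such that $\rho\le1$ to its left and $\rho\ge1$ to its right. Then $\cos^2u_0/\cos^2u$ lies between $1$ and $\rho(u)$ for all $u$. Hence

$$\int_{T_v}\big(r^2/R^2-1\big)^2\mathrm d\theta\ge\min_\lambda\int_0^{a_v}\Big(\frac\lambda{\cos^2u}-1\Big)^2\mathrm du=a_v-\frac{3\tan a_v}{3+\tan^2a_v}=\tfrac12\omega(2a_v).$$

So the set $\{\psi>0\}$ contributes at least $\frac12\sum_v\omega(2a_v)$ to (3). Reflecting $C$ shows that $\{\psi<0\}$ contributes at least $\frac12\sum_v\omega(2b_v)$. Convexity of $\omega$ now gives (a).

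(b) The bound follows from (a) and Jensen's inequality. By strict convexity, equality requires $n$ vertices with $a_v=b_v=\pi/n$. Then $\psi$ runs from $\pi/n$ to $-\pi/n$ on every edge, and $C$ is regular. □

The share of a convex cell $C$ of area $w$ in the criterion will be

$$F(C)=\sigma_6M(C)-w\log w-w.$$

With $U(w)=w-1-\log w\ge0$, it can be written as

$$F(C)=wU(w)+\Big(\frac{\sigma_6}{\sigma(C)}-1\Big)w^2.\tag{4}$$

It vanishes for the regular hexagon of unit area and can be negative for rounder cells. Put

$$w_0=e^{-5.6},\qquad\beta=\frac{\sigma_6}{2\pi}=0.99239\ldots,\qquad L(\sigma)=\frac{3(\sigma_6-\sigma)}{8\sigma_6-5\sigma}.$$

The function $L$ is decreasing and concave on $]0,2\pi]$, and

$$L(6)>0.035,\quad L(6.18)>0.008,\quad L(6.259)>-0.0039,\quad L(2\pi)>-0.0078.\tag{5}$$

**Lemma 2** *Let $C$ be a convex body of area $w$.*

*(a) If $w\le w_0$, then $F(C)\ge4.6\,w$.*

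*(b) If $w_0\le w\le3/4$, then $F(C)\ge0.017$.*

*(c) If $w\ge3/4$, then $F(C)\ge L(\sigma(C))$.*

*(d) If $w\ge3/4$ and some $x\in C$ satisfies $\sigma_6\|x-m_C\|^2\ge\log(w/w_0)$, then $F(C)\ge0.024$.*

*(e) There is an absolute constant $0<c_0\le1$ such that, for $w\ge w_0$,*
$$\max\{F(C)-0.016,\ 10^{-4}\}\ge c_0(w+\operatorname{diam}C).$$

**Proof.** Claim (a) follows from $M(C)\ge0$.

(b) Since $\sigma(C)\le2\pi$, we have $F(C)\ge b(w)=\beta w^2-w\log w-w$. The derivative $b'$ is convex, positive near $0$, and negative at $3/4$. So $b$ takes its minimum over $[w_0,3/4]$ at an endpoint. Finally, $b(w_0)>4.6\,w_0>0.017$ and $b(3/4)>0.023$.

(c) From $U(w)\ge(w-1)^2/(2\max(w,1))$ we get $wU(w)\ge\frac38(w-1)^2$. With $\eta=\sigma_6/\sigma(C)-1\ge\beta-1$, formula (4) gives

$$F(C)\ge\min_{t}\big\{\tfrac38(t-1)^2+\eta t^2\big\}=\frac{3\eta}{3+8\eta}=L(\sigma(C)).$$

For the remaining claims, let $v_1\ge v_2$ be the eigenvalues of the covariance matrix of the uniform distribution on $C$, and put $y_i=2\sigma_6v_i$. Then

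$$\frac{F(C)}w=\frac{y_1+y_2}2-1-\log w,\qquad y_1y_2\ge\beta^2w^2,\qquad \sigma_6\|x-m_C\|^2\le4y_1\quad(x\in C).\tag{6}$$

The second relation is the bound $\sigma\le2\pi$ for an area-preserving affine image of $C$ with scalar covariance matrix. The third holds because a convex body in $\mathbb R^d$ with centroid $0$ and covariance matrix $I_d$ lies in the centered ball of radius $\sqrt{d(d+2)}$, see [14, Theorem 4.1].

(d) By (6), $y_1\ge(5.6+\log w)/4$. If $w\ge1$, then $y_1\ge1.4$ and

$$\frac{F(C)}w=\frac{U(y_1)+U(y_2)}2+\log\frac{\sqrt{y_1y_2}}w\ge\frac{U(1.4)}2+\log\beta>0.024.$$

If $3/4\le w\le1$, then $y_1\ge1.32$ and

$$\frac{F(C)}w\ge\frac12\Big(y_1+\frac{\beta^2w^2}{y_1}\Big)-1-\log w\ge\frac12\Big(1.32+\frac{\beta^2}{1.32}\Big)-1>0.032,$$

since the middle expression increases in $y_1$ and decreases in $w$ on this range. In both cases $F(C)\ge0.024$.

(e) By (6), $w\le y_1/\beta$ and $(\operatorname{diam}C)^2\le3y_1$. This settles the case $y_1\le100$. If $y_1\ge100$, then $F(C)/w\ge y_1/2-1-\log(y_1/\beta)\ge y_1/4$. Since $w\ge w_0$, it follows that $F(C)-0.016\ge wy_1/8$. This dominates a fixed multiple of $w+\operatorname{diam}C$. □

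Now let $\mathbf P$ be a steady partition with at least two cells. After an affine transformation, it is *normalized*, meaning that $V(\mathbf P)=GI_2$. Then $\sigma_6\sum_CM(C)=|K|$, and hence

$$\xi(\mathbf P)=\mathrm H(\mathbf P)-\log|K|,\qquad\sum_{C\in\mathbf P}F(C)=|K|\,\xi(\mathbf P).\tag{7}$$

Moreover, a point $x\in K$ belongs to those cells $C$ that minimize

$$\sigma_6\|x-m_C\|^2-\log|C|.\tag{8}$$

An *inner node* is an interior point of $K$ that lies in at least three cells. A *boundary node* is a point of $\partial K$ that lies in at least two cells. There are finitely many nodes. Indeed, three cells share at most one point, and the line separating two cells meets $\partial K$ in two points.

We call a cell

- *small* if its area is at most $w_0$;
- *ordinary* if its area is at least $3/4$, it meets no small cell, it meets $\partial K$ in at most one point, and it contains exactly six nodes;
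- *exceptional* otherwise.

**Lemma 3** *Let $\mathbf P$ be steady and normalized, with at least two cells. Its ordinary cells are polygons with at most six sides. There are numbers $S(C)$ with $\sum_CS(C)\le|K|\,\xi(\mathbf P)$ such that*

*(a) $S(C)\ge4.6\,|C|$ for small cells;*

*(b) $S(C)\ge F(C)\ge0$ for ordinary cells;*

*(c) $S(C)\ge c_0(|C|+\operatorname{diam}C)$ for exceptional cells.*

**Proof.** Put $\tau=0.004$. Let $x$ be a node that lies in exactly $k$ cells, let $C$ be one of them, and write $\alpha=\alpha(C,x)$. We define the payment $p(C,x)$. It is zero if one of the $k$ cells is small. Otherwise,

$$p(C,x)=\begin{cases}\tau(3\alpha/\pi-1),&x\text{ an inner node},\\-\tau,&x\text{ a boundary node},\ \alpha<\pi/2,\\\tau/(k-1),&x\text{ a boundary node},\ \alpha\ge\pi/2.\end{cases}$$

At an inner node, the exterior angles add up to $(k-2)\pi$, so these payments add up to $\tau(2k-6)\ge0$. At a boundary node, the interior angles add up to at most $\pi$. So at most one cell has $\alpha<\pi/2$, and the sum is again nonnegative.

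Let $p(C)=\sum_xp(C,x)$ and $S(C)=F(C)-p(C)$. By (7), $\sum_CS(C)\le|K|\,\xi(\mathbf P)$. Small cells pay nothing, so (a) is Lemma 2(a).

Every payment is at most $2\tau\alpha/\pi$. Therefore

$$p(C)\le4\tau=0.016.\tag{9}$$

In view of Lemma 2(e), claim (c) follows once we show $S(C)\ge10^{-4}$ for exceptional cells. Let $C$ be a cell that is not small. We distinguish three cases.

(α) *The cell has area less than $3/4$ or meets a small cell.* In the first event, Lemma 2(b) applies. Otherwise, let $x$ be common to $C$ and a small cell $C'$. By (8),

$$\sigma_6\|x-m_C\|^2-\log|C|\ge-\log|C'|\ge-\log w_0,$$

so Lemma 2(d) applies. Either way, (9) gives $S(C)\ge0.001$.

In the other two cases we assume that (α) fails. Then the displayed payments apply at all nodes of $C$, and $F(C)\ge L(\sigma(C))$.

(β) *The cell contains at least two points of $\partial K$.* By convexity, it does not contain all of $\partial K$. A component of $\partial K\setminus C$ is an open arc with two distinct endpoints, and these are boundary nodes of $C$.

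Since $\omega$ is convex and nonnegative with $\omega'(\pi/3)=1/25$, we have $\alpha-\pi/3\le25\,\omega(\alpha)$. Also $\omega(\pi/2)>0.07$. Thus

$$p(C,x)\le\frac{75\tau}\pi\,\omega(\alpha)\le0.12\,\omega(\alpha)$$

at inner nodes, and

$$p(C,x)\le-\tau+2\tau\frac{\omega(\alpha)}{\omega(\pi/2)}\le-\tau+0.12\,\omega(\alpha)$$

at boundary nodes. Lemma 1(a) yields

$$p(C)\le-0.008+0.12\,(2\pi-\sigma(C)).$$

By (5) and concavity, $L(\sigma)\ge-0.0078+0.15\,(2\pi-\sigma)$ on $[6,2\pi]$. So $S(C)\ge0.0002$ if $\sigma(C)\ge6$. If $\sigma(C)<6$, then (5) and (9) give $S(C)\ge0.019$.

(γ) *The cell contains at most one point of $\partial K$.* Its boundary then lies in finitely many lines, so it is a polygon. All its vertices are nodes. Indeed, two convex cells cannot surround a proper corner, and an isolated point of $C\cap\partial K$ also lies in another cell.

If $C$ has a boundary node, both edges issuing from it run into the interior of $K$. There is then a further cell on either side, and so $k\ge3$. It follows that $p(C,x)\le\tau(3\alpha/\pi-1)$ at *every* node of $C$. If $n$ is their number, we obtain

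$$p(C)\le\tau(6-n),\qquad\sigma(C)\le\sigma_n.$$

Together with (5), this gives the following bounds.

| $n$ | $3,4$ | $5$ | $6$ | $7$ | $\ge8$ |
|---|---|---|---|---|---|
| $F(C)\ge$ | $0.035$ | $0.008$ | $0$ | $-0.0039$ | $-0.0078$ |
| $p(C)\le$ | $0.012$ | $0.004$ | $0$ | $-0.004$ | $-0.008$ |

The column $n=6$ describes the ordinary cells and proves (b). In all other columns, $S(C)\ge10^{-4}$. □

We can now state the main result.

**Theorem 1** *There are absolute constants $c_1,c_2>0$ with the following properties. Let $\mu$ be uniform on a convex body $K\subseteq\mathbb R^2$, and let $c=1$.*

*(a) Every steady partition with at least two cells satisfies*
$$\mathrm H(\mathbf P)+\tfrac12\log\det V(\mathbf P)\ge\log(G|K|)+c_1e^{-\mathrm H(\mathbf P)/2}.$$
*Every measurable partition into at most $g$ cells satisfies $\xi(\mathbf P)\ge\min\{\xi_K,\,c_1/\sqrt g\}$.*

*(b) If $\sqrt{\det\operatorname{Cov}\mu}\le G|K|$, then for every $g$ the only minimizer of $\Phi$ on $\Theta_{\le g,1}$ is the one-cluster solution. In particular, $1$ is the only drop point.*

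*If, on the contrary, $\sqrt{\det\operatorname{Cov}\mu}>G|K|$, then*

*(c) for all sufficiently large $g$,*
$$\frac{c_1}{\sqrt g}\le h_g-\log|K|-\kappa\le\frac{40}{\sqrt g},$$
*and the interval $]g,c_2g]$ contains a drop point;*

*(d) for each $\varepsilon>0$, the cells of a normalized optimal partition that are not within Hausdorff distance $\varepsilon$ of a regular hexagon of unit area have total probability $O(g^{-1/2})$.*

**Proof.** (a) Normalize $\mathbf P$ and rotate $K$ so that a diameter, of length $D\ge\sqrt{|K|}$, is horizontal. Let $\ell(t)$ be the length of the vertical chord at abscissa $t$.

Suppose that a chord is not covered by small cells. Consider its lowest point that lies in a cell $C$ that is not small. This point belongs to a small cell or to $\partial K$. The ordinary cells contain only finitely many points of $\partial K$. So, except for finitely many $t$, the cell $C$ is exceptional. By Lemma 3,

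$$\int\min(1,\ell(t))\,\mathrm dt\le\sum_{C\text{ exceptional}}\operatorname{diam}C+\sum_{C\text{ small}}|C|\le\frac{|K|\,\xi(\mathbf P)}{c_0}.$$

The concave function $\ell$ has a maximum of at least $|K|/D$. So it is at least $|K|/(2D)$ on an interval of length $D/2$, and the integral is at least $\min(D/2,|K|/4)$. Thus

$$\xi(\mathbf P)\ge\frac{c_0}4\min\big(|K|^{-1/2},1\big).$$

In particular $\xi(\mathbf P)>0$, so that $|K|\le e^{\mathrm H(\mathbf P)}$ by (7). This proves the first claim with $c_1=c_0/4$. The second follows because an optimal partition into at most $g$ cells is steady and has entropy at most $\log g$.

(b) Here $\xi_K\le0$, whereas all other steady partitions have positive excess.

(c) Now $\xi_K>0$, and the lower bound follows from (a). For the upper bound, let $g\ge100$. By John's theorem, we may assume that $K$ lies between two concentric discs whose radii have ratio two, and that $|K|=(\sqrt g-5)^2$. The perimeter of $K$ is then at most $4\sqrt{\pi|K|}$.

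Cut $K$ with a honeycomb of unit-area hexagons. Their diameter is less than $5/4$. By Steiner's formula, at most $|K|+9\sqrt{|K|}+5\le g$ of them meet $K$. The resulting partition has $\mathrm H(\mathbf P)\le\log g$ and $\operatorname{tr}V(\mathbf P)\le2Gg/|K|$. Hence

$$\xi(\mathbf P)\le2\log(g/|K|)\le40/\sqrt g.$$

The two bounds show $h_{g'}<h_g$ as soon as $g'>(40/c_1)^2g$. This gives $c_2$.

(d) For large $g$, an optimal partition has at least two cells, and $\sum_CS(C)\le40|K|/\sqrt g$. It suffices to find $\delta(\varepsilon)>0$ such that $S(C)\ge\delta(\varepsilon)|C|$ for all cells in question. For small and exceptional cells, this is Lemma 3.

For ordinary cells, consider convex polygons with at most six sides along which $F(C)/|C|\to0$. By (4) and Lemma 1(b), $|C|\to1$ and $\sigma(C)\to\sigma_6$. By (6), their diameters stay bounded. After translation, every Hausdorff limit point is a regular hexagon of unit area, by the equality case of Lemma 1(b). So $\delta(\varepsilon)$ exists. □

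**Example 1** We have $\xi_K=\log(\sigma_6/\sigma(K'))$, where $K'$ is an affine image of $K$ with scalar covariance matrix. Therefore ellipses and affinely regular polygons with at least six sides are never split. By Lemma 1(b), all triangles, quadrilaterals, and pentagons, and all hexagons that are not affinely regular, have infinitely many drop points. The total decrease $h_1-\lim_gh_g$ is $\log(3\sqrt3/5)=0.038\ldots$ for the square and $\log(6/5)$ for a triangle.

We turn to quantization. Let $X$ have a density $f$ on $\mathbb R^d$ with finite differential entropy $h(f)$, and assume that the partition into unit cubes has finite entropy. Let $D_f(R)$ be the infimum of $\mathrm E\|X-Q(X)\|^2$ over all measurable maps $Q$ with countable range and $\mathrm H(Q(X))\le R$. Zador's theorem, in the form proved in [10], states that

$$\lim_{R\to\infty}e^{2R/d}D_f(R)=b_d\,e^{2h(f)/d}$$

with a constant $b_d$ that depends only on $d$.

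**Theorem 2** *We have $b_2=2G=5/(18\sqrt3)$. Moreover, if $X$ is uniform on a planar convex body $K$ with $\xi_K\ge0$, then every measurable $Q$ with countable range and finite entropy satisfies*

$$\mathrm E\|X-Q(X)\|^2\ge2G|K|\,e^{-\mathrm H(Q(X))}.\tag{10}$$

**Proof.** If $Q$ has finite range and $\mathbf P$ is its partition, then

$$\mathrm E\|X-Q(X)\|^2\ge\operatorname{tr}V(\mathbf P)\ge2\sqrt{\det V(\mathbf P)},$$

and $\xi(\mathbf P)\ge0$ by Theorem 1(a). In the countable case, merge all but the first $N$ cells and map their union to a point of $K$. This does not raise the entropy, and it raises the error by at most $o(1)$ as $N\to\infty$. This proves (10). For the unit square, (10) gives $b_2\ge2G$, and fine honeycombs give the opposite inequality. □

The next theorem is the counterpart for the classification criterion. The scale matrix may become arbitrarily eccentric as it tends to zero.

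**Theorem 3** *Let $\mu$ have a density $f$ on $\mathbb R^2$ with finite second moment and finite entropy. Let $\Phi^*(V)$ be the infimum of $\Phi(A)$ over all finite sets $A$ with $\sum_a\pi_a\le1$ and common scale matrix $V$. Then*

$$\lim_{V\to0}\Phi^*(V)=h(f)+\kappa.$$

**Proof.** (α) *Upper bound.* We use a randomly shifted lattice, as in [20]. Let $T$ be a centered, affinely regular hexagon with covariance matrix $V$, so that $|T|=\sqrt{\det V}/G$. Shift the tiling by translates of $T$ uniformly at random. Give the tile $z+T$ the parameters $(\mu(z+T),z,V)$, omitting null tiles.

The center of the tile containing $X\sim\mu$ is $X+Y$, where $Y$ is uniform on $T$ and independent of $X$. Its density is $z\mapsto\mu(z+T)/|T|$. Hence the value at $X$ of the function $t_a$ of this tile has expectation

$$h(X+Y)-\log|T|+\log\big(2\pi\sqrt{\det V}\big)+1=h(X+Y)+\kappa.$$

Some shift does at least as well. By monotone convergence, finite subfamilies come arbitrarily close. Finally, $\limsup_{V\to0}h(X+Y)\le h(f)$, because the second moments converge and the relative entropy with respect to $N_{0,I_2}$ is weakly lower semicontinuous.

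(β) *Lower bound for step densities.* Let $f$ be a mixture of the uniform densities on finitely many non-overlapping squares $Q_j$, with positive weights $\lambda_j$. Let $J$ be the index of the square that contains $X$. Given $A$, let $Z$ be the label of the Bayes cell of $X$. Let $W$ be the pooled covariance matrix of the Bayes partition, and $W_j$ that of its trace on $Q_j$. Then $W\succeq\sum_j\lambda_jW_j$. Theorem 1(a) for squares and the concavity of $\log\det$ give

$$\mathrm H(Z\mid J)+\tfrac12\log\det W\ge\sum_j\lambda_j\log(G|Q_j|)=\log G+h(f)-\mathrm H(J).$$

Also, $\Phi(A)\ge\mathrm H(Z)+\log(2\pi\sqrt{\det V})+\frac12\operatorname{tr}(V^{-1}W)$. Together, these estimates yield

$$\Phi(A)\ge h(f)+\kappa-\mathrm H(J\mid Z)+\tfrac12\big\{\operatorname{tr}(V^{-1}W)-2-\log\det(V^{-1}W)\big\}.$$

The expression in braces is nonnegative. Let $V\to0$ along sets $A$ with $\Phi(A)$ bounded above. Since $\mathrm H(J\mid Z)\le\mathrm H(J)$, the eigenvalues of $V^{-1}W$ stay bounded, and so $W\to0$. Hence, with probability tending to one, $X$ and the mean of its cell lie in the interior of the same square. Fano's inequality gives $\mathrm H(J\mid Z)\to0$, and the lower bound follows.

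(γ) *Lower bound in general.* Let $f$ not be a step density. Choose a step density $\bar f$ such that $\delta=1-\int k>0$ is small, where $k=\min(f,\bar f)$. Given $A$, put $q=\max_a\pi_aN_{m_a,V}$ and $\bar q=\max(q,\delta\bar f)$. Jensen's inequality, the bound $\log t\le t-1$, and $\bar q\ge\delta\bar f$ give, respectively,

$$\int(f-k)\log\frac qf\le\delta\log\frac1\delta,\qquad\int k\log\frac{\bar f}f\le\delta,\qquad\int k\log\frac q{\bar f}\le\int\bar f\log\frac{\bar q}{\bar f}+\delta\log\frac1\delta.$$

The left-hand sides add up to $h(f)-\Phi(A)$. Therefore

$$\Phi(A)-h(f)\ge-\int\bar f\log\frac{\bar q}{\bar f}-\delta-2\delta\log\frac1\delta.\tag{11}$$

For each square $Q_j$ of $\bar f$, consider the points $z\in V^{1/2}\mathbb Z^2$ for which $z+V^{1/2}[-\frac12,\frac12]^2$ meets $Q_j$. For small $V$, there are at most $2|Q_j|/\sqrt{\det V}$ of them. Add to $A$ one element for each such point, with mean $z$, scale matrix $V$, and weight $2\pi e^{1/4}\delta\lambda_j\sqrt{\det V}/|Q_j|$. The new weights total at most $17\delta$, and the maximum of the new weighted densities is at least $\delta\bar f$ almost everywhere.

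Divide all weights by $1+17\delta$ and apply (β) to $\bar f$. This gives

$$-\int\bar f\log(\bar q/\bar f)\ge\kappa-17\delta-o(1)$$

as $V\to0$, uniformly in $A$. Insert this in (11), let $V\to0$, and then let $\delta\to0$. □

**Remarks 1** (a) The Rényi entropy $\mathrm H_\alpha$ of order $0\le\alpha<1$ is at least $\mathrm H$. So (10) holds for it, too, and $\alpha=0$ is (1). Let $\xi_K\ge0$ and $\lambda>0$, and define $M(C)$ as before for measurable cells. Setting $w=|K|e^{-\mathrm H_\alpha}$, we find for every partition

$$\sum_C\big(\lambda|C|^\alpha+M(C)\big)\ge|K|\min_{w>0}\big(\lambda w^{\alpha-1}+2Gw\big).$$

The minimum is the cost per unit area of the best honeycomb. This identifies the optimal constant in the planar problem of [2, 3] in the remaining range $0.583<\alpha<1$.

(b) Fejes Tóth's theorem holds for all increasing functions of the distance. Its entropy version does not. For the error $\|x-Q(x)\|^r$, the figure of merit of a periodic partition is $\frac2r\log(\text{mean error})$ minus the area-weighted mean of $\log|C|$. For the honeycomb with circumradius $1$ and cell area $w$, it tends to $-\log w$ as $r\to\infty$.

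Now enlarge this honeycomb by the factor $1+\delta$ and cut each cell down to the unit disc about its center. Make the gap at each vertex a cell of its own. For small $\delta$, all errors are at most $1$, and the gaps occupy a fraction $O(\delta^2)$ of the plane. So the figure of merit is at most

$$-\log w-2\delta+O\big(\delta^2\log(1/\delta)\big).$$

Hence the honeycomb is not optimal for large $r$.

(c) The threshold in Theorem 1 does not extend to small HDBT constants. If each cell has its own covariance matrix $V_C$, the excess becomes

$$\sum_C\mu(C)\log\frac{\sqrt{\det V_C}}{G|C|}.$$

Each logarithm is at least $\log\beta$, with equality only for ellipses. Filling $K$ up to a small remainder with finitely many disjoint discs brings the sum arbitrarily close to $\log\beta$. Such a partition satisfies the HDBT constraints for some $c>0$. So the ellipses are the only planar convex bodies that remain unsplit for all $c$.

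For the square, the qualitative conclusion holds for all HDBT constants and extends to higher dimensions.

**Proposition 1** *For every $d\ge2$ and every $0<c\le1$, the uniform distribution on $[0,1]^d$ has infinitely many drop points.*

**Proof.** Otherwise, some $A$ minimizes $\Phi$ on $\bigcup_g\Theta_{\le g,c}$. Put $T=\min_{a\in A}t_a$. Being the minimum of finitely many strictly convex quadratics, $T$ is not constant on the bottom face of the cube. So there are $x,y\in\,]0,1[^{d-1}$ with $T(x,1)\ne T(y,0)$.

Tile $\mathbb R^d$ with layers of unit cubes, each layer shifted by $x-y$ against the one below. Attach to each cube its translate of $T$. At the copy of $(x,1)$ on top of each cube, the functions of the two adjacent cubes disagree. On a half-ball of fixed radius at this point, the neighbor's function is therefore smaller than the cube's own by a fixed amount.

Collect the translates of $A$ for the $N\le k(k+1)^{d-1}$ cubes that overlap $[0,k]^d$, and divide all weights by $N$. For the uniform distribution on $[0,k]^d$, the criterion of this set is at most

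$$\Phi(A)+\log N-\gamma+O(1/k),$$

where $\gamma>0$ does not depend on $k$. Rescaling to the unit cube subtracts $d\log k$ and preserves the HDBT constraints. For large $k$, the result is less than $\Phi(A)$, a contradiction. □

## 3 Model selection

Consider the estimates

$$\hat g_n\in\operatorname*{argmin}_{1\le g\le g_n}\Big(\min_{A\in\Theta_{\le g,c}}\Phi_n(A)+s_n(g)\Big).$$

For a fixed upper bound and a sufficiently small, fixed penalty that increases strictly in $g$, Corollary 1 of [7] shows that $\hat g_n$ eventually equals the largest drop point up to the bound. In the situation of Theorem 1(b), this is the desired answer $1$. For the other convex bodies, the answer is determined by the bound and the penalty.

**Corollary 1** *Let the data be uniform on a planar convex body $K$. Assume either that $c=1$ and $\xi_K>0$, or that $K$ is a parallelogram and $c$ is arbitrary. If $g_n\to\infty$, $2g_n+1\le n$, and $s_n(g)\to0$ for each fixed $g$, then $\hat g_n\to\infty$ almost surely.*

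**Proof.** Given $g$, Theorem 1(c) or Proposition 1 provides $g'$ with $h_{g'}<h_g$. The penalized minima for $1,\dots,g'$ converge almost surely to $h_1,\dots,h_{g'}$. Hence $\hat g_n>g$ eventually. □

This covers penalties of AIC and BIC type. For $c=1$ and $\xi_K>0$, Theorem 1 also describes the fixed penalty $\varepsilon g$. As $\varepsilon\to0$, the minimum of $h_g-\log|K|-\kappa+\varepsilon g$ is $O(\varepsilon^{1/3})$. At a minimizer, both $\varepsilon g$ and $g^{-1/2}$ obey this bound. So the selected number of clusters has exact order $\varepsilon^{-2/3}$.

Theorem 3 supplies a benchmark for a proposed clustering of a general planar density. With $\mathrm{KL}$ denoting relative entropy, let

$$\Delta(\mathbf P)=\sum_{C\in\mathbf P}\mu(C)\,\mathrm{KL}\big(\mu(\cdot\mid C)\,\big\|\,N_{m_C,V(\mathbf P)}\big)$$

be the mean divergence of the clusters from their fitted normal distributions.

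**Corollary 2** *Let $\mu$ be as in Theorem 3 and let $\mathbf P$ be a finite partition. If $\Delta(\mathbf P)<\kappa$, then $\Psi(\mathbf P)<\Phi^*(V)$ for all sufficiently small $V$. If $\Delta(\mathbf P)>\kappa$, then $\Psi(\mathbf P)>\Phi^*(V)$ for all sufficiently small $V$.*

**Proof.** Expanding the divergences gives $\Psi(\mathbf P)=h(f)+\Delta(\mathbf P)$. Now apply Theorem 3. □

Thus the homoscedastic criterion tolerates a mean departure from normality of exactly $\kappa=0.3144\ldots$ against fine partitions. Clusters beyond this limit lose to a honeycomb, however well they are separated. Clusters within it beat every solution of sufficiently small scale, although a coarser solution may still be better.

The sharp thresholds above are proved only for $d=2$ and $c=1$. Remark 1(c) shows that the hexagon ceases to be the threshold for small $c$. Whether it remains so for $c$ near $1$ is not decided here.
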